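# Robust Memorization with √N Parameters in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

A ReLU network can fit $N$ well-separated labeled points in $\mathbb R^d$ with about $d+\sqrt N$ parameters. Suppose that it must also be correct on a ball around each point, whose radius is a fraction $\rho$ of the largest feasible one. Once $\rho$ exceeds $d^{-1/2}$, the known constructions grow linearly in $N$, while the known lower bounds grow as $\sqrt N$. We show that $\sqrt N$ is the right order for every fixed $\rho<1$, on worst-case data. Let $k=1+\rho^2\min\{d,N\}$. If the network may err on an arbitrarily small part of each ball, the optimal number of parameters is $\tilde\Theta(dk+\sqrt{Nk})$. If it may not err at all, the optimum lies between $\tilde\Omega(dk+k\sqrt N)$ and $\tilde O(dk+k^2\sqrt N)$. The upper bounds approximate a kernel interpolant uniformly by random features, and then use the Chinese remainder theorem to evaluate many of its terms at once. The lower bounds use isolated pairs of oppositely labeled balls, together with concentration of measure and Gromov's waist theorem.

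## 1 Introduction

Adversarial training asks a network to label a whole neighborhood of each training point correctly. A basic question is how large a network must be for this to be possible. Without robustness the answer is known: about $\sqrt N$ parameters are necessary and sufficient for $N$ separated points, apart from those that read the input [7, 21].

With robustness, the answer depends on the *robustness ratio* $\rho\in(0,1)$. This is the perturbation radius divided by half the smallest distance between classes. Kim, Moon and Yun [11] studied the number of parameters as a function of $\rho$ and determined it for $\rho\le 1/(5N\sqrt d)$. Beyond that range they left a gap. At $\rho=1/2$ and $d\le N$, for example, their bounds are $\Omega(d^2+\sqrt N)$ and $\tilde O(Nd^2)$. It has therefore been open whether the square-root saving survives at a radius comparable to the separation.

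We show that it does. Two ideas of Gao et al. [6], developed for their analysis of adversarial training, guide the proofs. The first is to build a robust classifier from a kernel and approximate it by random features *in the supremum norm*. The second is that an isolated pair of oppositely labeled balls forces a classifier to store a direction. With $k=1+\rho^2\min\{d,N\}$, our results are as follows.

- Kim et al. introduced a version of the problem that permits an arbitrarily small error. We determine its complexity, $\tilde\Theta(dk+\sqrt{Nk})$, for all $N$ and $d$ and all $\rho$ bounded away from 1 (Theorems 4.1 and 6.1).

- With no error, $\tilde O(dk+k\sqrt N\min\{k,\sqrt N\})$ parameters suffice (Theorem 5.1). This is optimal up to logarithms when $\rho\le\max\{d^{-1/2},N^{-1/4}\}$, when $d$ is polylogarithmic in $N$, and when $d\ge N$.

- With no error, $\tilde\Omega(dk+k\sqrt N)$ parameters are necessary (Theorem 6.2). For constant $\rho$ and $d\le N$ this is at least $\tilde\Omega(d\sqrt N)$, which passes the $\sqrt{Nd}$ limit of earlier VC arguments. It also shows that removing the last errors can cost a polynomial factor.

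The results settle the dependence on $N$ in both versions. In the error-free version, a factor of at most $\min\{k,\sqrt N\}$ remains open outside the ranges just listed.

## 2 Related Work

**Memorization.** Vardi, Yehudai and Shamir [21] memorize separated data with $\tilde O(d+\sqrt N)$ parameters, matching the bound that follows from [7]. They project the data to a line, split it into blocks, and search the one block that contains the query. Large balls overlap after such a projection, so our network processes every data point instead. Siegel [18] showed that $\Omega(N)$ parameters are needed when the separation is exponentially small relative to the diameter. Any sublinear bound must therefore depend on this ratio, and ours do so polylogarithmically.

**Robust Memorization.** Gao et al. [6] proved that robust interpolation requires VC dimension $\Omega(Nd)$ when the balls may come arbitrarily close to touching. Li et al. [12] obtained an $\Omega(\sqrt{Nd})$ parameter bound in that regime. Constructions were given by Yu, Gao and Zhang [24] and by Egosi, Yehudai and Shamir [5]. The best bounds we know of are those of Kim et al. [11]. Their lower bound is
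$$\Omega\Big(dk+\min\{(1-\rho^2)^{-1/2},\sqrt d\}\,\sqrt N\Big).$$
Up to an additive $d$, their upper bounds are:

- $\tilde O(\sqrt N)$ for $\rho\le 1/(5N\sqrt d)$;
- $\tilde O(Nd^{1/4}\rho^{1/2})$, with arbitrarily small error, for $1/(5N\sqrt d)<\rho\le 1/(5\sqrt d)$;
- $\tilde O(Nd^2\rho^4)$ for larger $\rho$.

**Laws of Robustness.** Bubeck and Sellke [3] combine isoperimetry with a union bound to show that Lipschitz interpolation of random data needs about $nd$ parameters, for polynomially bounded parametrizations. Von Berg et al. [1] give an extension to classifiers, and Shmalo [17] treats two-layer networks with arbitrary weights. Goswami et al. [8] prove a related space bound for distance-sensitive Bloom filters. Our Theorem 6.1 follows the same plan of concentration and counting. Theorem 6.2 adds a topological step.

**Random Features and Packed Arithmetic.** Uniform approximation of kernels by random features is due to Rahimi and Recht [16]. The periodic binary features we use follow [2, 15], and our dimension reduction follows [5, 11]. Zhang et al. [25] built robust interpolants from polynomials of logarithmic degree. Folding a line to compute a triangle wave comes from Telgarsky [20]. Running many computations in one ring element through the Chinese remainder theorem is a standard device, for instance in homomorphic encryption [19]. Our contribution on this side is to implement it with constant-width ReLU layers, so that a whole kernel expansion needs only one modular reduction.

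## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The open ball of radius $r$ about $x$ is $\mathcal B(x,r)$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. Throughout,
$$n=\min\{d,N\},\qquad k=1+\rho^2n.$$
The symbols $O$ and $\Omega$ hide absolute constants. Their versions with a tilde also hide factors polynomial in $\log(NR)$ and $1/(1-\rho)$, where $R$ is defined below.

### 3.2 Deep ReLU Networks

Let $\sigma(z)=\max\{z,0\}$. A network with widths $d_0=d,d_1,\dots,d_L=1$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise between them. As in [11], its number of parameters is
$$\sum_{\ell=1}^L(d_{\ell-1}+1)d_\ell,$$
so zero entries are counted. Weights are arbitrary real numbers. We write $\mathcal F_P$ for the set of networks, of any architecture, with at most $P$ parameters.

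### 3.3 Perturbation and Robust Memorization

**Definition 3.1 (Dataset).** A dataset consists of $N\ge2$ distinct points $x_i\in\mathbb R^d$ with $\|x_i\|\le R$ and labels $y_i\in\{\pm1\}$. Both labels occur, and $\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$.

The number 2 only fixes the scale. Our upper bounds extend to any number of classes by running one network for each bit of the label.

**Definition 3.2 (Parameter Complexity).** Fix $N,d,R$ and $\rho\in(0,1)$.

- $P_{\rm ex}$ is the least $P$ such that every dataset has an $f\in\mathcal F_P$ with $f=y_i$ on $\mathcal B(x_i,\rho)$ for all $i$.
- $P_{\rm van}$ is the least $P$ such that, for every dataset and every $\eta>0$, some $f\in\mathcal F_P$ equals $y_i$ on all but an $\eta$ fraction of the volume of $\mathcal B(x_i,\rho)$, for all $i$.

We call these *exact* memorization and memorization with *vanishing error*. Both error criteria come from [11]. In the second, $P$ may not depend on $\eta$. Clearly $P_{\rm van}\le P_{\rm ex}$.

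## 4 Memorization with Vanishing Error

Our first construction has a few layers of width about $k$, followed by a long part of constant width.

**Theorem 4.1 (Upper Bound with Vanishing Error).** For all $N,d,R$ and $\rho\in(0,1)$,
$$P_{\rm van}=\tilde O\big(dk+\sqrt{Nk}\big).$$

**Remark.** The errors lie in thin slabs that shrink to the empty set as certain weights grow. Given any finite set of inputs, such as all floating-point vectors, the network can therefore be made correct on every one of them that lies in a ball.

### 4.1 Proof Sketch

We encode the input by $m=\tilde O(k)$ random bits. Let $S_i$ count the bits on which the input agrees with $x_i$. Uniformly over all perturbations, $S_i/m$ approximates a radial kernel. For $q=\tilde O(1)$, the sum $\sum_i y_iS_i^q$ then has the correct sign. Evaluating it term by term would take $Nm$ parameters.

Split the data into groups of size $s$, and give the points of a group distinct primes $p_i$ of comparable size. By the Chinese remainder theorem, each group has an integer $T$, affine in the $m$ bits, with $T\equiv S_i\pmod{p_i}$ for all its points. Hence
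$$\Big(\sum_i \frac{y_i}{p_i}\Big)T^q\equiv\sum_i\frac{y_iS_i^q}{p_i}\pmod 1 .$$
Multiplying a number by $T$ takes only $O(m)$ parameters, because it is a sum of $m$ multiplications by constants, each selected by one bit. Reduction modulo 1 takes $\tilde O(s)$ parameters. It commutes with addition, so we add all groups first and reduce once. The total is $\tilde O(mN/s+s)$, which is $\tilde O(\sqrt{Nm})$ at the best $s$. Appendix A gives the details.

## 5 Voting Makes Memorization Exact

A continuous network cannot compute a nonconstant bit exactly on all inputs, and a single fractional bit ruins the arithmetic above. We therefore replace the long code by $\tilde O(k)$ independent codes of length $\tilde O(1)$. No perturbation can spoil more than a quarter of them, so a majority vote is always correct.

**Theorem 5.1 (Upper Bound for Exact Memorization).** For all $N,d,R$ and $\rho\in(0,1)$,
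$$P_{\rm ex}=\tilde O\big(dk+k\sqrt N\,\min\{k,\sqrt N\}\big).$$

The proof is in Appendix B.

**Remark.** For $\rho\le d^{-1/2}$ the bound is $\tilde O(d+\sqrt N)$, the cost of memorization without robustness. This radius is larger by a factor of order $N$ than the one for which [11] obtains that cost.

**Remark.** The voting network has width $\tilde O(k)$ and depth $\tilde O(\sqrt N)$. Only $\tilde O(dk+k\sqrt N)$ of its parameters are nonzero.

## 6 Capacity Lower Bounds

Gao et al. place $N/2$ pairs of nearly touching balls far apart and shatter $d$ points near each contact. We use such pairs with a gap between the balls, and orient each pair at random. A fixed classifier then fits a given pair with probability $e^{-\Omega(k)}$. The network class must therefore contain $e^{\Omega(Nk)}$ different classifiers.

**Theorem 6.1 (Lower Bound with Vanishing Error).** If $R\ge3N$, then for all $\rho\in(0,1)$,
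$$P_{\rm van}=\Omega\Big(dk+\sqrt{Nk/\log N}\Big).$$

Exact memorization meets a further obstacle. A fixed continuous map into far fewer than $k$ dimensions has a fiber that meets both balls of almost every pair. Later layers cannot undo this collision. The layers before the first narrow one must thus already supply the $e^{\Omega(Nk)}$ possibilities, and each of their units costs $\Omega(k)$ parameters.

**Theorem 6.2 (Lower Bound for Exact Memorization).** If $R\ge3N$, then for all $\rho\in(0,1)$,
$$P_{\rm ex}=\Omega\Big(dk+k\sqrt{N/\log N}\Big).$$

Both theorems are proved in Appendix C. Together with the upper bounds they give the following.

**Corollary 6.1 (Optimal Number of Parameters).** Let $3N\le R\le N^{O(1)}$, and let $\rho$ be bounded away from 1. Up to factors polylogarithmic in $N$:

1. $P_{\rm van}$ equals $dk+\sqrt{Nk}$.
2. $P_{\rm ex}$ equals $dk+k\sqrt N$ if $k$ is polylogarithmic in $N$, if $\rho\le N^{-1/4}$, or if $d\ge N$.

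For the case $\rho\le N^{-1/4}$, note that either $k\le2$ or $k\sqrt N\le2\rho^2d\sqrt N\le2d$. For the case $d\ge N$, use $kN\le dk$.

The two complexities can differ polynomially. At $\rho=1/2$ and $d=\lceil N^{1/3}\rceil$ we have $P_{\rm van}=\tilde\Theta(N^{2/3})$, while $P_{\rm ex}=\tilde\Omega(N^{5/6})$.

## 7 Discussion on Limitations and Future Directions

Robustness at any fixed ratio preserves the square-root dependence of network size on the number of samples. Several questions remain.

*Exact memorization in intermediate dimensions.* For constant $\rho$ and $d$ a small power of $N$, our bounds on $P_{\rm ex}$ are $d\sqrt N$ and $d^2\sqrt N$. We do not know whether either is sharp.

*Nearly touching balls.* Our upper bounds lose a polynomial in $1/(1-\rho)$. We have not determined the right dependence as $\rho\to1$.

*Precision and training.* As in [21], the networks are deep and their weights have many digits. Long weights are unavoidable when about $\sqrt{Nk}$ numbers must distinguish $e^{\Omega(Nk)}$ classifiers. We make no claim that gradient methods find such networks.

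## A Proof of Theorem 4.1

### A.1 Networks as Programs

We describe networks as programs on real registers. An instruction either applies an affine map to the vector of registers or applies $\sigma$ to some of them.

Store a register vector $z$ as the layer $(\sigma(z),\sigma(-z))$. Both $z$ and $\sigma(z)$ are linear functions of this layer, so each instruction takes one layer. With $r$ registers, reading the input costs $O(dr)$ parameters and each instruction costs $O(r^2)$. Registers may be discarded along the way.

A program is *narrow* if it has $O(1)$ registers. Absolute values, minima and $\operatorname{clip}(z)=\sigma(z+1)-\sigma(z-1)-1$ each take $O(1)$ instructions. Let $\Lambda(z)\in[0,1]$ be the distance from $z$ to the nearest even integer.

**Lemma A.1 (Triangle Wave).** For an integer $b\ge1$, a narrow program with $O(b)$ instructions computes $\Lambda$ on $[-2^b,2^b]$.

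*Proof.* Set $z\leftarrow|z|$. Then for $j=b-1,\dots,0$, set $z\leftarrow2^j-|z-2^j|$. This step maps $[0,2^{j+1}]$ into $[0,2^j]$. It either fixes $z$ or replaces it by $2^{j+1}-z$, so it preserves $\Lambda(z)$. At the end $z\in[0,1]$, where $\Lambda(z)=z$. ∎

### A.2 Uniform Approximation by Binary Random Features

Fix a dataset and put $\rho'=\max\{\rho,1/2\}$.

**Lemma A.2 (Dimension Reduction).** There is a linear map $A:\mathbb R^d\to\mathbb R^{k'}$ with $k'=O(k+\log N)$ such that $\|A\|\le2\sqrt N$, $\rho\|A\|\le\rho'$, and $\|Ax_i-Ax_j\|\ge2$ whenever $y_i\ne y_j$.

*Proof.* Project orthogonally onto the span of the data, which has dimension $n'\le n$. Let $k_1=\lceil16\rho^2n+C\log N\rceil$. If $n'\le k_1$, this projection is the required map.

Otherwise, the Johnson–Lindenstrauss lemma [4, 10] gives a further orthogonal projection, of rank $k_1$, that multiplies each pairwise distance by at least $\frac12\sqrt{k_1/n'}$. Let $A$ be the composition, scaled by $2\sqrt{n'/k_1}$. Then no pairwise distance shrinks, and $\rho\|A\|\le1/2$. ∎

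Write $z_i=Ax_i$, and let $\mathcal B_i\subset\mathbb R^{k'}$ be the closed ball of radius $\rho'$ about $z_i$. It contains the image of $\mathcal B(x_i,\rho)$.

A *code* of length $m$ is a list of affine features $a_t(z)=\langle g_t,z\rangle+\tau_t$, for $t\le m$. Its hard and soft bits are
$$\beta_t(z)=\mathbf 1\{\Lambda(a_t(z))\ge\tfrac12\},\qquad 
\beta^\kappa_t(z)=\min\Big\{1,\ \sigma\Big(1+\frac{\Lambda(a_t(z))-1/2}{\kappa}\Big)\Big\},$$
where $\kappa>0$. They agree unless $\frac12-\kappa<\Lambda(a_t(z))<\frac12$. The codewords of the data are $b_i=\beta(z_i)\in\{0,1\}^m$.

In a *random code*, all $g_t\sim\mathcal N(0,I_{k'})$ and $\tau_t\sim\mathrm{Unif}[0,2)$ are independent. Given $g_t$, the hard bits of $z$ and $z'$ differ with probability $\Lambda(\langle g_t,z-z'\rangle)$. Averaging the Fourier series of $\Lambda$ over $g_t$ gives
$$\Pr[\beta_t(z)\ne\beta_t(z')]=\psi(\|z-z'\|),\qquad
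\psi(r)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2r^2/2}}{j^2}.$$
The function $\psi$ is increasing, and the term $j=1$ shows that its slope on $[1/2,3/2]$ is at least a positive constant. We can therefore fix $\alpha=c(1-\rho)\le1/16$ with
$$\psi(2-\rho')-\psi(\rho')\ge8\alpha .$$

Put $\lambda=\psi(\rho')+4\alpha$ and $\delta(u,b)=\frac1m\sum_t|u_t-b_t|$. We say that $u\in[0,1]^m$ *identifies* $i$ if
$$\delta(u,b_i)\le\lambda-\alpha\quad\text{and}\quad\delta(u,b_j)\ge\lambda+\alpha\ \text{ whenever }y_j\ne y_i. \tag{1}$$

We record three facts about random codes.

*Distances.* Fix $z'\in\mathcal B_i$. It is within $\rho'$ of $z_i$ and at least $2-\rho'$ from every oppositely labeled $z_j$. By Hoeffding's inequality, except with probability $Ne^{-2\alpha^2m}$,
$$\delta(\beta(z'),b_i)\le\lambda-3\alpha\quad\text{and}\quad\delta(\beta(z'),b_j)\ge\lambda+3\alpha\ \text{ whenever }y_j\ne y_i. \tag{2}$$

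*Stability.* For $\zeta\in(0,1)$, call feature $t$ *unstable at $z'$* if
$$|\Lambda(a_t(z'))-\tfrac12|\le\zeta(\|g_t\|+1).$$
Given $g_t$, the value $\Lambda(a_t(z'))$ is uniform on $[0,1]$. So a feature is unstable with probability at most $4\zeta\sqrt{k'}$. Since $\Lambda$ is 1-Lipschitz, a stable feature satisfies
$$\beta^\kappa_t(z)=\beta_t(z')\qquad\text{whenever }\|z-z'\|\le\zeta\text{ and }0<\kappa\le\zeta. \tag{3}$$

*Cost.* Call a collection of $m_0$ features *bounded* if $\sum_t\|g_t\|^2\le4m_0k'$. By Markov's inequality this holds with probability at least $3/4$. In that case, for all $x$ in the perturbation balls,
$$|a_t(Ax)|\le4\sqrt{m_0k'N}\,(R+1)+2 .$$
If $m_0=\tilde O(k)$, Lemma A.1 computes each soft bit with $\tilde O(1)$ instructions. Since $k\le2d$, all soft bits together cost
$$O(dm_0)+\tilde O(m_0^2)=\tilde O(dk) \tag{4}$$
parameters, regardless of $\kappa$.

**Lemma A.3 (One Long Code).** There are a bounded code of length $m=\tilde O(k)$ and a number $\zeta>0$ such that $\beta^\kappa(z)$ identifies $i$, for all $i$, all $z\in\mathcal B_i$ and all $0<\kappa\le\zeta$.

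*Proof.* Let $\zeta=\alpha/(4\sqrt{k'})$. In each $\mathcal B_i$ choose a $\zeta$-net of size at most $(3/\zeta)^{k'}$. At a fixed net point, except with probability $(N+1)e^{-2\alpha^2m}$, (2) holds and at most $2\alpha m$ features are unstable. For a suitable
$$m=O\big(\alpha^{-2}(k'\log(3/\zeta)+\log N)\big),$$
this holds at all net points with probability at least $1/2$. So it holds for some bounded code.

Given $z\in\mathcal B_i$, take a net point $z'\in\mathcal B_i$ within distance $\zeta$. By (3), $\delta(\beta^\kappa(z),\beta(z'))\le2\alpha$. The triangle inequality turns (2) into (1). ∎

### A.3 Evaluating All Terms Together

For $u\in\{0,1\}^m$, let $[u]=\sum_t2^{t-1}u_t$.

**Lemma A.4 (Packed Kernel Classifier).** Let $b_1,\dots,b_N\in\{0,1\}^m$ have labels $y_i\in\{\pm1\}$, with both labels present. Let $\alpha\in(0,1)$ and $q=\lceil\alpha^{-1}\log(4N)\rceil$. There is a narrow program with
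$$O\big((m+\sqrt{Nm})\,q^2\log(2m)\big)$$
instructions whose output lies in $[-1,1]$ for every real input. On input $[u]$ it outputs $y_i$, provided that
$$\delta(u,b_j)\ge\delta(u,b_i)+\alpha\quad\text{whenever }y_j\ne y_i. \tag{5}$$

*Proof.* Put $s=\min\{N,\lceil\sqrt{Nm}\rceil\}$. Partition the indices into $G=\lceil N/s\rceil$ groups $I_1,\dots,I_G$ of size at most $s$.

Let $H=CN^2m^q$, with $C$ a large integer. By the prime number theorem, $(H,2H]$ contains at least $\sqrt H\ge N$ primes. Choose $s$ of them and let $M$ be their product. Assign one of these primes $p_j$ to every index $j$, using distinct primes within each group.

*Step 1: the score.* Let $S_j=m(1-\delta(u,b_j))$ be the number of positions where $u$ and $b_j$ agree. Define
$$F=\sum_{j=1}^N\frac{y_jS_j^q}{p_j}.$$
Then $|F|\le Nm^q/H\le1/4$.

Suppose that (5) holds. Every $j$ with $y_j\ne y_i$ satisfies $0\le S_j\le S_i-\alpha m\le(1-\alpha)S_i$. Hence $S_i\ge1$, and $S_j^q\le S_i^q/(4N)$ for these $j$. All other terms of $y_iF$ are nonnegative, so
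$$y_iF\ge\frac{S_i^q}{2H}-\frac{S_i^q}{4H}\ge\frac1{4H}. \tag{6}$$

*Step 2: packing.* For each group $g$, position $t$ and bit $e$, the Chinese remainder theorem gives an integer $C_{g,t,e}\in[0,M)$ with
$$C_{g,t,e}\equiv\mathbf 1\{b_{j,t}=e\}\pmod{p_j}\qquad\text{for all }j\in I_g.$$
Define
$$T_g=\sum_{t=1}^mC_{g,t,u_t},\qquad Y_g=1+\sum_{j\in I_g}\frac{y_j}{p_j}\in[0,2],\qquad Z=\sum_{g=1}^GY_gT_g^q .$$
For $j\in I_g$ we have $T_g\equiv S_j\pmod{p_j}$, so $(T_g^q-S_j^q)/p_j$ is an integer. The number $T_g^q$ is also an integer. Therefore
$$Z-F\in\mathbb Z. \tag{7}$$
Let $K=2N(mM)^q$. Then $Z$ lies in $[0,K]$, as does $Y_gT_g^r$ for every $0\le r\le q$.

*Step 3: computing $Z$.* Keep $[u]$ in one register throughout. The following routine multiplies a register $z\in[0,K]$ by $T_g$. Set $V\leftarrow[u]$ and $z'\leftarrow0$. For $t=m,\dots,1$, perform
$$\begin{aligned}
e&\leftarrow\sigma(V-2^{t-1}+1)-\sigma(V-2^{t-1}),\\
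V&\leftarrow V-2^{t-1}e,\\
z'&\leftarrow z'+C_{g,t,1}\,\sigma\big(z-K(1-e)\big)+C_{g,t,0}\,\sigma(z-Ke).
\end{aligned}$$
Finally set $z\leftarrow z'$.

At the start of round $t$, the register $V$ holds the integer $\sum_{r\le t}2^{r-1}u_r$. The first line thus gives $e=u_t$, and the third adds $C_{g,t,u_t}z$ to $z'$. So the routine is correct and uses $O(m)$ instructions.

For each group in turn, set $z\leftarrow Y_g$, run the routine $q$ times, and add the result to an accumulator. This computes $Z$ with $O(Gqm)=O(q(m+\sqrt{Nm}))$ instructions.

*Step 4: one reduction.* By (7) and $|F|\le1/4$, we have $\Lambda(2Z+\frac12)=2F+\frac12$. Lemma A.1 therefore recovers $F$ with $O(\log K)$ instructions. Since $M\le(2H)^s$ and $\log H=O(q\log(2m))$,
$$\log K=O\big(sq^2\log(2m)\big)=O\big(\sqrt{Nm}\,q^2\log(2m)\big).$$
Output $\operatorname{clip}(4HF)$. By (6), this equals $y_i$ under (5). The final clipping keeps the output in $[-1,1]$ on every input. ∎

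*Proof of Theorem 4.1.* Take the code of Lemma A.3 and $\kappa\le\zeta$. The network computes $u=\beta^\kappa(Ax)$, forms $\sum_t2^{t-1}u_t$, discards the other registers, and runs the program of Lemma A.4. By (4), it has $\tilde O(dk+\sqrt{Nk})$ parameters. Let
$$E_\kappa=\{x:\ \tfrac12-\kappa<\Lambda(a_t(Ax))<\tfrac12\text{ for some }t\}.$$
If $x\in\mathcal B(x_i,\rho)\setminus E_\kappa$, then $u$ is binary and satisfies (1), hence (5). The output is then $y_i$.

As $\kappa\downarrow0$, the sets $E_\kappa$ decrease to the empty set. For small enough $\kappa$ they therefore occupy at most an $\eta$ fraction of each ball. The number of parameters does not depend on $\kappa$. ∎

## B Proof of Theorem 5.1

We keep the notation of Appendix A.

**Lemma B.1 (Many Short Codes).** There are $J=\tilde O(k)$ codes of length $m=\tilde O(1)$, whose $Jm$ features form a bounded collection, and a number $\zeta>0$ with the following property. For all $i$ and all $z\in\mathcal B_i$, in at least $3J/4$ of the codes the vector $\beta^\zeta(z)$ is binary and identifies $i$.

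*Proof.* Let $m=\lceil\alpha^{-2}\log(20N)\rceil$ and $\zeta=1/(80m\sqrt{k'})$. In each $\mathcal B_i$ choose a $\zeta$-net of size at most $(3/\zeta)^{k'}$.

Call a code *good* at a net point if (2) holds there and no feature is unstable. For a random code, each requirement fails with probability at most $1/20$. Among $J$ independent codes, Hoeffding's inequality shows that fewer than $3J/4$ are good with probability at most $e^{-J/25}$. For a suitable
$$J=O\big(k'\log(3/\zeta)+\log N\big),$$
at least $3J/4$ codes are good at every net point with probability at least $1/2$. Fix such an outcome in which the features are also bounded.

Given $z\in\mathcal B_i$, take a net point $z'\in\mathcal B_i$ within distance $\zeta$. In every code that is good at $z'$, (3) gives $\beta^\zeta(z)=\beta(z')$. This vector is binary, and it identifies $i$ by (2). ∎

*Proof of Theorem 5.1.* We give two networks, one for each term of the minimum.

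*Size $\tilde O(dk+k^2\sqrt N)$.* Compute all soft bits of the codes in Lemma B.1 at $Ax$. By (4), this costs $\tilde O(dk)$ parameters. Pack each code into one number, and run the $J$ corresponding programs of Lemma A.4 side by side. They use $O(J)$ registers and $\tilde O(\sqrt N)$ instructions. So they cost $\tilde O(k^2\sqrt N)$ parameters, of which $\tilde O(k\sqrt N)$ are nonzero.

Let $\Sigma$ be the sum of their outputs. For $x\in\mathcal B(x_i,\rho)$, at least $3J/4$ outputs equal $y_i$, and the others lie in $[-1,1]$. Hence $y_i\Sigma\ge J/2$, and $\operatorname{clip}(2\Sigma/J)=y_i$.

*Size $\tilde O(dk+kN)$.* Compute $u=\beta^\zeta(Ax)$ for the code of Lemma A.3, which has length $m=\tilde O(k)$. Each $\delta(u,b_j)$ is an affine function of $u\in[0,1]^m$. Using $O(m)$ registers, accumulate
$$\Sigma=\sum_jy_j\,\sigma\big(\lambda-\delta(u,b_j)\big)$$
in batches of $m$ terms. This costs $O(m^2\lceil N/m\rceil)=O(m^2+Nm)$ parameters. By (1), $y_i\Sigma\ge\alpha$ on $\mathcal B(x_i,\rho)$. Thus $\operatorname{clip}(\Sigma/\alpha)=y_i$ there. ∎

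## C Proof of the Lower Bounds in Section 6

Let $\mu$ be the uniform probability measure on the unit sphere $S^{n-1}$. We use three published results.

- **Sign patterns** [14, 23]. Any $M\ge1$ polynomials of degree at most $D\ge1$ in at most $P$ real variables take at most $(8eDM)^P$ sign vectors in $\{-,0,+\}^M$.

- **Concentration** [22, Chapter 5]. If $\mu(\mathcal A)\ge1/2$, then the points farther than $t$ from $\mathcal A$ have measure at most $2e^{-cnt^2}$. The same bound holds for the points where a 1-Lipschitz function exceeds its mean by more than $t$.

- **Waist theorem** [9, 13]. Let $1\le W\le n-2$, and let $\phi:S^{n-1}\to\mathbb R^W$ be continuous. Then $\phi$ has a fiber whose $t$-neighborhood, for every $t>0$, has at least the measure of the $t$-neighborhood of $\{w\in S^{n-1}:w_1=\dots=w_W=0\}$.

A network in $\mathcal F_P$ has at most $P$ hidden units. Hence $\mathcal F_P$ contains at most $2^P$ architectures.

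### C.1 Preparatory Lemmas

The first lemma adapts the first-layer width bound of [11] to vanishing error.

**Lemma C.1 (First Layer).** If $R\ge3N$, then $P_{\rm van}\ge c\,dk$.

*Proof.* Let $n_1=\min\{d,N-1\}\ge n/2$. Label the origin $+1$ and the points $2e_1,\dots,2e_{n_1}$ with $-1$. Put any remaining points at $3e_1,4e_1,\dots$, with label $-1$.

Suppose that a network $f$ has $d_1\le\rho^2n_1/16$. Let $\Pi$ be the orthogonal projection onto the row space of its first weight matrix. Since $\sum_j\|\Pi e_j\|^2\le d_1$, some $j\le n_1$ has $\|2\Pi e_j\|\le\rho/2$.

For $v=2(I-\Pi)e_j$ we have $f(x+v)=f(x)$ for all $x$. If $x\in\mathcal B(0,\rho/2)$, then $x+v\in\mathcal B(2e_j,\rho)$, so $f$ is wrong at $x$ or at $x+v$. It thus errs on at least a $2^{-d-1}$ fraction of one of the two balls.

Vanishing error therefore requires $d_1>\rho^2n_1/16$. Also $d_1\ge1$, and the first layer has at least $dd_1$ parameters. ∎

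**Lemma C.2 (Finite Test Sets).** Let $P\ge P_{\rm van}$ and let $X\subset\mathbb R^d$ be finite and nonempty. Every dataset has an $f\in\mathcal F_P$ with $f(x)=y_i$ whenever $x\in X$ and $\|x-x_i\|\le3\rho/4$.

*Proof.* Take a network $f_0\in\mathcal F_P$ with error $\eta<4^{-d}/(N|X|)$. Let $\xi$ be uniform on $\mathcal B(0,\rho/4)$. For each pair $(x,i)$ as in the statement, $\Pr[f_0(x+\xi)\ne y_i]\le4^d\eta$. Some $\xi$ therefore works for all pairs. Absorb it into the first bias vector. ∎

**Lemma C.3 (Counting Classifiers).** The functions $\mathbf 1\{f>0\}$ with $f\in\mathcal F_P$ have at most $\exp(CP(P+\log|X|))$ restrictions to a finite nonempty set $X$.

*Proof.* Fix an architecture. For each $x\in X$ and each activation pattern, replace every ReLU by the identity or by zero, as the pattern prescribes. All pre-activations and the output become polynomials of degree at most $P$ in the parameters.

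There are at most $|X|2^P(P+1)$ such polynomials. Their signs determine the true activation pattern at each $x$, layer by layer, and then the sign of the output. Apply the sign pattern bound and sum over architectures. ∎

### C.2 The Hard Datasets

Let $C_0$ be a large absolute constant. Suppose first that $\rho^2n<C_0$, so that $k=O(1)$. Take $X=\{2e_1,4e_1,\dots,2Ne_1\}$ with all its nonconstant labelings. For $P=P_{\rm van}$, Lemmas C.2 and C.3 give
$$CP(P+\log N)\ge\log(2^N-2).$$
Hence $P\ge c\sqrt{N/\log N}$. With Lemma C.1, this proves both theorems in this case.

From now on assume $\rho^2n\ge C_0$, so that $k\le2\rho^2n$. Identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$. For $j\le\lfloor N/2\rfloor$, let $o_j=4je_1$, and draw $w^{(j)}\sim\mu$ independently. Give $o_j+w^{(j)}$ the label $+1$ and $o_j-w^{(j)}$ the label $-1$. If $N$ is odd, add the origin with either label. Every outcome is a dataset, with norms at most $3N$.

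Cover the spheres $o_j+S^{n-1}$ by a fixed family $\mathcal Q$ of closed axis-parallel cubes in $\mathbb R^n$, each of diameter $\rho/4$. Each sphere needs at most $(8\sqrt n/\rho+1)^n\le(9n)^n$ cubes. Since $n\le N$,
$$\log|\mathcal Q|\le Cn\log N. \tag{8}$$

### C.3 Proof of Theorem 6.1

Let $P=P_{\rm van}$, and let $X$ be the set of centers of the cubes in $\mathcal Q$. Say that $h:X\to\{\pm1\}$ *fits* pair $j$ if it equals $\pm1$ at all points of $X$ within $3\rho/4$ of $o_j\pm w^{(j)}$, respectively.

Fix $h$ and $j$. Let $\mathcal A_\pm$ be the set of $w\in S^{n-1}$ such that $o_j+w$ lies in a cube whose center has sign $\pm$. These two closed sets cover the sphere, so one of them has measure at least $1/2$.

If $h$ fits pair $j$, then $w^{(j)}$ is farther than $\rho/2$ from $\mathcal A_-$, and $-w^{(j)}$ is farther than $\rho/2$ from $\mathcal A_+$. By concentration and the choice of $C_0$, this has probability at most $e^{-ck}$. The pairs are independent, so $h$ fits all of them with probability at most $e^{-cNk}$.

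By Lemma C.2, every outcome is fitted by the signs of some network in $\mathcal F_P$. A union bound, Lemma C.3 and (8) now give
$$CP(P+n\log N)\ge Nk .$$
Since $n\le d\le P$, we obtain $P\ge c\sqrt{Nk/\log N}$. Lemma C.1 supplies the other term. ∎

### C.4 Proof of Theorem 6.2

Let $P=P_{\rm ex}$ and $W_0=\rho^2n/64\ge1$. For $f\in\mathcal F_P$, let $\ell\ge1$ be the first index with $d_\ell\le W_0$. It exists because $d_L=1$. Write $W=d_\ell$, and let $\phi_f:\mathbb R^n\to\mathbb R^W$ be the pre-activation of layer $\ell$. On $\mathbb R^n$, the output of $f$ is a function of $\phi_f$.

Let $U$ be the number of hidden units before layer $\ell$. Each of them has at least $W_0$ incoming weights. This and Lemma C.1 give
$$U\le CP/k,\qquad n\le d\le CP/k. \tag{9}$$
Define the *collision relation*
$$\mathcal E_f=\{(Q,Q')\in\mathcal Q^2:\ \phi_f(Q)\cap\phi_f(Q')\ne\emptyset\}.$$

**Lemma C.4 (Counting Collision Relations).** As $f$ ranges over $\mathcal F_P$, the relation $\mathcal E_f$ takes at most $\exp(CP^2\log N/k)$ values.

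*Proof.* We first note that the feasibility of a linear system $\Gamma v\le b$ is determined by the signs of the minors of $[\Gamma\ b]$. These signs determine the rank $r$ of $\Gamma$ and its nonsingular $r\times r$ submatrices $\Gamma_{I,J}$. If $r=0$, feasibility means $b\ge0$. If $r>0$ and the system is feasible, a minimal face of the solution set contains a point with $\Gamma_{I,J}v_J=b_I$ and $v=0$ outside $J$, for one such submatrix. By the Schur complement formula, the slack of each inequality at such a candidate point is zero or is a ratio of two minors, up to a sign fixed by the indices. The signs of the minors thus decide whether any candidate is feasible.

Now fix an architecture, two cubes $Q,Q'$, and two activation patterns for the $U$ units. Linearize the network according to each pattern. Consider the following conditions on $(x,x')\in\mathbb R^{2n}$:

- $x\in Q$ and $x'\in Q'$;
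- each linearized pre-activation is $\ge0$ or $\le0$, as its pattern prescribes;
- the two linearized values of $\phi_f$ are equal.

The second condition makes the linearized computations agree with the true ones, by induction over the layers. Every input satisfies it for its own pattern. So $(Q,Q')\in\mathcal E_f$ exactly when the system is feasible for some pair of patterns.

Each system has $4n+2U+2W$ inequalities in $2n$ unknowns. Its coefficients are polynomials of degree at most $U+1$ in the parameters. Over all pairs of cubes and patterns there are at most $|\mathcal Q|^22^{C(U+n)}$ minors, each of degree at most $(2n+1)(U+1)$. Their signs determine $\mathcal E_f$.

The sign pattern bound gives at most $\exp(CP(U+n+\log|\mathcal Q|))$ relations for this architecture. Apply (8) and (9), and sum over the at most $2^P$ architectures. ∎

Say that a relation $\mathcal E$ *blocks* pair $j$ if it contains some $(Q,Q')$ with
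$$Q\subset\mathcal B(o_j+w^{(j)},\rho)\quad\text{and}\quad Q'\subset\mathcal B(o_j-w^{(j)},\rho).$$
If $f$ memorizes the dataset exactly, then $\mathcal E_f$ blocks no pair. Otherwise two inputs that require opposite outputs would have the same value of $\phi_f$.

Fix a relation $\mathcal E=\mathcal E_f$ and an index $j$. Apply the waist theorem to $w\mapsto\phi_f(o_j+w)$, and let $\mathcal V\subset S^{n-1}$ be the resulting fiber.

The distance from $w\in S^{n-1}$ to the subsphere $\{w_1=\dots=w_W=0\}$ is at most $\sqrt2\,\|(w_1,\dots,w_W)\|$. The norm in this bound is 1-Lipschitz, and its mean is at most $\sqrt{W/n}\le\rho/8$. By concentration, it exceeds $\rho/4$ with probability at most $2e^{-c\rho^2n}$. The waist theorem then gives
$$\mu\{w:\operatorname{dist}(w,\mathcal V)>\rho/2\}\le2e^{-c\rho^2n}.$$

Suppose that both $w^{(j)}$ and $-w^{(j)}$ are within $\rho/2$ of $\mathcal V$. Take nearest points $v,v'\in\mathcal V$, and cubes $Q\ni o_j+v$ and $Q'\ni o_j+v'$. Then $(Q,Q')\in\mathcal E$, and each cube lies within $3\rho/4$ of its data point. So $\mathcal E$ blocks pair $j$.

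It follows that $\mathcal E$ fails to block a given pair with probability at most $4e^{-c\rho^2n}$. By independence and the choice of $C_0$, it blocks no pair with probability at most $e^{-cNk}$.

Every outcome has an exact memorizer in $\mathcal F_P$. A union bound over the relations counted in Lemma C.4 therefore yields
$$CP^2\log N/k\ \ge\ Nk .$$
Hence $P\ge c\,k\sqrt{N/\log N}$. Together with Lemma C.1, this proves the theorem. ∎
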